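# LOG-CONCAVITY OF THE ML DECODING PROBABILITY OF BINARY LINEAR CODES ON FAST RAYLEIGH FADING ABOVE −13.8 dB, AND POWER ALLOCATION FOR TYPE-II HARQ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Power allocation for Hybrid Automatic Repeat reQuest (HARQ) with statistical Channel State Information (CSI) is usually made convex by replacing the packet error probability with a bound. We study the exact probability. Consider any binary linear code, sent with BPSK over independent Rayleigh fades known to the receiver, under Maximum Likelihood (ML) decoding. We prove that the probability of correct decoding is jointly log-concave in the mean signal-to-noise ratios (SNRs) of the coded bits when these are all at least 1/24 (−13.8 dB). At all SNRs, it is log-concave after a code-independent change of variable that moves no SNR by more than 0.08 dB. Energy minimization for a Type-II HARQ link with prescribed per-round error targets is therefore convex above that floor. Without the floor, a convex program solves it to within 0.08 dB. We also prove that equal power is optimal for transitive linear codes at mean SNR at least −10 dB, and for all linear codes and SNRs under uniformly random interleaving and exchangeable fading.

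## 1. INTRODUCTION

A resource manager that knows only the channel statistics needs the packet error probability as a function of the mean SNRs. For a practical code, this function has no usable closed form. Ksairi, Ciblat and Le Martret [1] replace it by a fitted power law and put the same power on all the subcarriers of a link. This turns resource allocation for Type-II HARQ into a geometric program, and leaves two questions. Is convexity a property of the decoder or only of the fitted model? And is equal power optimal for the code actually in use?

In the literature, convex formulations generally rely on a surrogate. The HARQ allocations of [2, 3] use approximations or bounds on the outage probability. Those of [4, 5] use mutual information, whose concavity is studied in [6]. Exact error rates are treated in [7, 8]. They are shown there to be convex in one common SNR, either in dimension at most two or above a threshold that grows with the dimension. Log-concavity of the error rate of grid constellations is proved in [9]. Without fading, the decoding probability is an exponential moment of a Gaussian maximum, a classical fact used in the proof of the weak simplex conjecture [10]. The closest results to ours concern such Gaussian fields. Concavity of spin-glass free energies in the squared inverse temperature is proved in [11]. Concavity in the whole covariance, for transitive systems with an independent log-concave perturbation, is proved in [12, Prop. 5.5].

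Gaussian results do not settle the case of statistical CSI, because averaging over the fading can destroy log-concavity. For example, if $X$ is a unit exponential variable, then $\mathbb E\,e^{sX}=1/(1-s)$ is strictly log-convex on $[0,1)$. *The main result of this paper (Theorem 1) is that, for every binary linear code with BPSK on independent Rayleigh fades, the exact ML success probability is jointly log-concave in the mean SNRs on $[1/24,\infty)^n$, and on the whole orthant after a universal change of variable of at most 1.7%.* The constants do not depend on the length, rate or distance of the code, or on the error level. Theorem 2 treats equal power under more general fading.

Our Gaussian starting point, Lemma 1(a), is an analogue of [12, Prop. 5.5], and we use it only as a tool. The main work is the passage to Rayleigh fading. Instead of conditioning on the fade, we write the likelihood of one bit as a mixture of uniform laws, and we treat the bits one at a time.

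## 2. SYSTEM MODEL

We describe one link. A uniformly distributed message is mapped by a binary linear encoder to $n$ coded bits. These are sent in at most $L$ rounds of equal length, and the bits of the first round determine the message. This covers Incremental Redundancy and, through repeated coordinates, Chase Combining. Coded bit $a_i$ is received as

$$r_i=\sqrt{s_iX_i}\,(-1)^{a_i}+N_i,\qquad s_i=G_iE_i .$$

The $N_i$ are independent $\mathcal N(0,1/2)$ variables. The $X_i$ are independent unit exponential variables, known to the receiver only. The manager knows the gain-to-noise ratios $G_i>0$ and chooses the energies $E_i$. This is also the usual model of Gray-mapped QPSK under ideal bit interleaving [13].

For a linear code $\mathcal C\subset\mathbb F_2^n$, let $P^{\rm G}(y)$ be the probability of correct ML decoding when the instantaneous SNRs are $y_1,\dots,y_n$. Define

$$P(s)\overset{\rm def}{=}\mathbb E\,P^{\rm G}(s_1X_1,\dots,s_nX_n).$$

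Both functions are positive, continuous and nondecreasing on $[0,\infty)^n$, and $P$ is smooth in the interior. Coordinates that vanish on all of $\mathcal C$ have no effect, so we discard them.

Let $P_l$ be the function $P$ for the code formed by rounds $1,\dots,l$, and put $\pi_l=1-P_l$. If the link has bandwidth share $\gamma$ and initial rate $R$, its goodput satisfies [1, Eq. (5)]

$$\eta\ \ge\ R\gamma\,\frac{1-\pi_L}{1+\sum_{l<L}\pi_l}. \tag{1}$$

Put $\chi_{a,i}=(-1)^{a_i}$. The half log-likelihood ratio $x_i$ of bit $i$ is a sufficient statistic. Given codeword $a$, it has density $e^{\chi_{a,i}x}f(x)$ with $f$ even. At fixed SNR $y$, and after averaging over a fade of mean SNR $s$, the function $f$ is respectively

$$f^{\rm G}_y(x)=\frac{e^{-y-x^2/(4y)}}{\sqrt{4\pi y}},\qquad f_s(x)=\frac{e^{-\alpha|x|}}{2\alpha s},\qquad \alpha\overset{\rm def}{=}\sqrt{1+1/s}. \tag{2}$$

In either case, if bit $i$ has function $f_i$, the success probability is

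$$\frac1{|\mathcal C|}\int_{\mathbb R^n}\exp\Big(\max_{a\in\mathcal C}\langle\chi_a,x\rangle\Big)\prod_i f_i(x_i)\,dx. \tag{3}$$

## 3. OPTIMAL POWER ALLOCATION ASSUMING FIXED ERROR TARGETS

Fix targets $\varepsilon_l\in(0,1)$, weights $w_i>0$ and finite peak energies $E_i^{\max}$.

**Problem 1.** *Minimize $\sum_i w_iE_i$ subject to*

$$\pi_l(G_1E_1,\dots,G_nE_n)\le\varepsilon_l\quad(1\le l\le L),\qquad 0\le E_i\le E_i^{\max}.$$

If $w_i=\varepsilon_{l-1}$ for the bits of round $l$, with $\varepsilon_0=1$, the objective bounds the mean energy per packet. By (1), the targets determine a bandwidth share that guarantees a required goodput. Once targets are chosen, the links of an OFDMA network decouple, and an individual energy budget is tested against the optimal value of Problem 1.

We will show that $\log P$ is concave in the variables $T(s_i)$, where $T(0)=0$ and

$$T'(s)=\left[\frac{(\sqrt s+\sqrt{1+s})^2}{(1+s)^5}\right]^{1/12}\quad(s\le\tfrac18),\qquad T'(s)=T'(\tfrac18)\quad(s\ge\tfrac18).$$

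For $s>0$, $s\ne1/8$, and $\alpha$ as in (2), differentiation gives

$$\frac{T''(s)}{T'(s)}=\frac{\rho-1}{2(1+s)},\qquad \rho\overset{\rm def}{=}\begin{cases}1,&\alpha\le3,\\ (1+\alpha)/6,&\alpha>3.\end{cases} \tag{4}$$

Thus $T$ is convex on $[0,1/24]$ and concave on $[1/24,\infty)$. The values of $(T')^{12}$ at $0$, $1/24$ and $1/8$ are $1$, $\frac32(\frac{24}{25})^5<1.017^{12}$ and $2(\frac89)^5>1$. Hence

$$s\le T(s)\le1.017\,s\qquad(s\ge0). \tag{5}$$

### 3.1. Infinitesimal Gaussian observations

We first smooth the integrand of (3). Fix $\sigma>0$, let $(Z_a)_{a\in\mathcal C}$ be independent standard normal variables, and define

$$F(x)=\mathbb E\exp\Big(\max_a\big(\langle\chi_a,x\rangle+\sigma Z_a\big)\Big).$$

This function is smooth, and each of its derivatives is $O(e^{\|x\|_1})$. As $\sigma\to0$, its ratio to $\exp\max_a\langle\chi_a,x\rangle$ tends to 1 uniformly. By linearity of $\mathcal C$, it is unchanged when the signs of $x$ are flipped on the support of a codeword.

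Call $f$ *admissible* if it is even and log-concave and $0<\int e^{|x|}f<\infty$. The functions in (2) and the indicators $\mathbf 1_{[-\omega,\omega]}$ are admissible. Put $D_i=\partial_i^2-1$ and $D_h=\sum_ih_iD_i$. Since $\partial_yf^{\rm G}_y=(\partial_x^2-1)f^{\rm G}_y$, the operator $D_i$ describes an infinitesimal Gaussian observation of bit $i$. We use Prékopa's theorem [14]: integrating a log-concave function over some of its variables gives a log-concave function of the others.

**Lemma 1.** *Let $f(x)=\prod_if_i(x_i)$ with all $f_i$ admissible, and let $h\in\mathbb R^n$.*

*(a) $\big(\int fF\big)\big(\int fD_h^2F\big)\le\big(\int fD_hF\big)^2$.*

*(b) If $h_ih_j\le0$ for all $i\ne j$, then $\int fD_h^2F\le0$.*

*(c) Fix $j$ and let $u(x_j)=\int F(x)\prod_{i\ne j}f_i(x_i)\,dx_i$. Then $u$ is even and positive, $|u'|\le u$, and $g=u''-u$ is positive and nonincreasing on $[0,\infty)$.*

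*Proof.* Normalize $f$ to have mass one. Let $\varphi$ be the density on $\mathbb R^{\mathcal C}$ of $(\langle\chi_a,x\rangle+\sigma Z_a)_a$ when $x$ has density $f$. It is smooth, positive and log-concave. It is invariant under each *translation*, meaning the coordinate permutation $a\mapsto a+c$ for some $c\in\mathcal C$. Define

$$\Psi(m)=\int e^{\max_a v_a}\varphi(v-m)\,dv,\qquad m\in\mathbb R^{\mathcal C},$$

and denote its partial derivatives by subscripts. Since $\Psi(m+t\mathbf 1)=e^t\Psi(m)$, the operator $\sum_a\partial_a$ acts as the identity on $\Psi$ and its derivatives. For $a\ne b$,

$$\Psi_a(m)=\int_{v_a=\max v}e^{v_a}\varphi(v-m)\,dv,$$

$$W_{ab}(m)\overset{\rm def}{=}-\Psi_{ab}(m)=\int_{v_b=v_a=\max v}e^{v_a}\varphi(v-m)\prod_{c\ne b}dv_c .$$

Both functions are positive and, by Prékopa's theorem, log-concave. For $c\ne a,b$, the function $W_{ab}$ is nonincreasing in $m_c$, so $\Psi_{abc}\ge0$.

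Translation by $a+b$ exchanges $a$ and $b$, so it leaves $W_{ab}$ invariant. We obtain:

(S) If translation by $a+b$ maps $\xi$ to $-\xi$, then $t\mapsto W_{ab}(t\xi)$ is even and log-concave, hence nonincreasing in $|t|$.

(a) Put

$$H_{ab}=\sum_ih_i(\chi_{a,i}\chi_{b,i}-1)=-2\sum_{i:\,a_i\ne b_i}h_i,$$

and let $H_a$ be row $a$ of this matrix. With all derivatives taken at $m=0$,

$$\int fD_hF=\sum_{a,b}H_{ab}\Psi_{ab},\qquad \int fD_h^2F=\sum_{a,b,c,d}H_{ac}H_{bd}\Psi_{abcd}.$$

Property (S) applies to $\xi=H_a-H_b$. Summing over all pairs, and noting that terms with $a=b$ vanish, gives

$$0\le\sum_{a,b}\partial^2_{H_a-H_b}\Psi_{ab}=2\sum_a\partial_{H_a}^2\Psi_a-2\int fD_h^2F. \tag{6}$$

Log-concavity gives $\partial_{H_a}^2\Psi_a\le(\partial_{H_a}\Psi_a)^2/\Psi_a$. By translation invariance, $\Psi_a$ and $\partial_{H_a}\Psi_a$ do not depend on $a$. Their sums over $a$ are $\int fF$ and $\int fD_hF$. This proves (a).

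(b) For $b\ne a$, write

$$H_a=\tfrac12(H_a-H_b)+\tfrac12H_{ab}\mathbf 1+\zeta^{ab},\qquad \zeta^{ab}_c=-2\sum_{j:\,a_j=b_j\ne c_j}h_j .$$

By (S), the first term contributes nothing to $\partial_{H_a}\Psi_{ab}$. Since $H_{aa}=0$,

$$\partial_{H_a}^2\Psi_a=\sum_{b\ne a}\Big(-\tfrac12H_{ab}^2W_{ab}+\sum_{c\ne a,b}H_{ab}\,\zeta^{ab}_c\,\Psi_{abc}\Big).$$

Each $H_{ab}\zeta^{ab}_c$ is a sum of terms $4h_ih_j$ with $i\ne j$. The expression is therefore nonpositive, and (6) gives (b).

(c) Build $\Psi$ with $x_j$ fixed at 0. All the properties above still hold, and $u(x)=\Psi(x\xi)$ with $\xi_a=\chi_{a,j}$. The function $u$ is even because some codeword has a 1 in position $j$. Also $|u'|\le\sum_a\Psi_a=u$. Finally,

$$g(x)=2\sum_{a,b:\,a_j\ne b_j}W_{ab}(x\xi),$$

and (S) applies to every term. ∎

### 3.2. A one-dimensional variance bound

The constants in $T$ come from the next inequality. We write $\omega\wedge\lambda=\min(\omega,\lambda)$.

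**Lemma 2.** *For $\alpha>1$, $\lambda>0$ and $\rho$ as in (4),*

$$\frac{1+\alpha}{\alpha}\int_0^\infty\frac{(\omega\wedge\lambda)^2}{\lambda}e^{-\alpha\omega}d\omega\ \le\ \lambda e^{-\alpha\lambda}+\rho\int_0^\infty\omega(\omega\wedge\lambda)e^{-\alpha\omega}d\omega .$$

*Proof.* Put $x=\alpha\lambda$, evaluate the integrals and multiply by $\alpha^3e^x/x$. The claim becomes $(1+\alpha)A_1\le\alpha^2+\rho A_2$, where

$$A_1=\frac{2(e^x-1-x)}{x^2},\qquad A_2=\frac{2(e^x-1)}x-1 .$$

For real $r$,

$$rA_1-A_2=r-1+\sum_{j\ge1}\frac{2(r-j-2)}{(j+2)!}x^j. \tag{7}$$

We first show that $6A_1-A_2\le13$. For $x\le4$, (7) bounds it by $5+x+x^2/6+x^3/60<13$. For $x\ge4$, use

$$6A_1-A_2=1-\frac{12}x+\frac{2(6-x)(e^x-1)}{x^2}.$$

This is at most 1 for $x\ge6$. On $[4,6]$ the function $(6-x)e^x/x^2$ decreases, which gives the bound $-1+e^4/4<13$.

There are now three cases.

- If $\alpha\le2$, then (7) gives $(1+\alpha)A_1-A_2\le\alpha\le\alpha^2$.
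- If $2\le\alpha\le3$, interpolate between $r=3$ and $r=6$ to get $(1+\alpha)A_1-A_2\le2+\frac{11}3(\alpha-2)\le\alpha^2$.
- If $\alpha>3$, then $(1+\alpha)A_1-\rho A_2\le\frac{13}6(1+\alpha)\le\alpha^2$. ∎

Let $u$ and $g$ be as in Lemma 1(c). For $\omega\ge0$, define

$$U(\omega)=\int_0^\omega u,\qquad \Gamma(\omega)=\int_0^\omega g=U''-U,\qquad B=\Gamma-g'\ge0. \tag{8}$$

For $\alpha>1$, put $p=Ue^{-\alpha\omega}$ and $V(z)=\inf_c\int_0^\infty(z-c)^2p\,d\omega$.

**Lemma 3.** *Let $J$ be continuous on $[0,\infty)$, let $\kappa\in\mathbb R$, and suppose that $U^2z'=\int_0^\omega U(J+2\kappa g)$ on $(0,\infty)$. Then $V(z)\le I_1+I_2$, where*

$$I_1=\int_0^\infty\frac{UJ^2}{UB+\Gamma^2}e^{-\alpha\omega}d\omega,\qquad I_2=\frac{\kappa^2}{\alpha}\int_0^\infty\omega(\rho\Gamma-g')e^{-\alpha\omega}d\omega .$$

*Proof. Step 1: bounds on $U$.* From (8) and $u'\le u$ we get $0\le U\le U''\le U'$. So $U'-U$ is nonincreasing and at least $\Gamma$. It is therefore at least $\Gamma_\infty=\int_0^\infty g$, which is finite. Hence

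$$\Delta\overset{\rm def}{=}U'^2-UU''\ \ge\ U'(U'-U)\ \ge\ U'\,\Gamma_\infty>0. \tag{9}$$

Also $U=O(e^\omega)$, so $p$ vanishes at both ends of $(0,\infty)$.

*Step 2: a weighted Poincaré inequality.* We use a classical inequality of Chernoff type; see [15]. Let $\theta>0$ be smooth and bounded, and suppose that $\beta=-(\theta p)'/p$ has $\beta'>0$. Then, for any $C^1$ function $z$,

$$V(z)\le\int_0^\infty\frac{z'^2\,\theta p}{\beta'}\,d\omega. \tag{10}$$

To prove it, write $V(z)\int p=\iint_{x<y}(z(y)-z(x))^2p(x)p(y)$. Bound the square by $(\beta(y)-\beta(x))\int_x^yz'^2/\beta'$. Then exchange the integrals and use $\int_\omega^\infty\beta p=-\int_0^\omega\beta p=\theta(\omega)p(\omega)$.

Now split $z=z_1+\kappa z_2$, where $U^2z_1'=\int_0^\omega UJ$ and $U^2z_2'=2\int_0^\omega Ug$.

*Step 3: the term $z_1$.* Take $\theta=1$, so that $\beta'=\Delta/U^2$. Put $Y=\Gamma U'-Ug$. Then $Y(0)=0$ and $Y'=UB+\Gamma^2$, and $Y\le\Delta$ by (9). By Cauchy–Schwarz,

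$$\Big(\int_0^\omega UJ\Big)^2\le Y(\omega)\int_0^\omega\frac{U^2J^2}{Y'} .$$

Inserting this in (10) gives

$$V(z_1)\le\int_0^\infty\frac{U^2J^2}{Y'}(x)\int_x^\infty\frac{e^{-\alpha\omega}}{U(\omega)}\,d\omega\,dx\le\frac{I_1}{1+\alpha}.$$

The last step uses $U(\omega)\ge U(x)e^{\omega-x}$, which follows from $U'\ge U$.

*Step 4: the term $z_2$.* Take $\theta=U/U'$ and put $r=U''/U'$. Both lie in $[0,1]$. Since $U'''=U'+g$,

$$\theta'=\frac{\Delta}{U'^2},\qquad -\theta''=r+\theta-2\theta r^2+\frac{Ug}{U'^2}\ge0 .$$

Here $\beta=\alpha\theta-\theta'-1$, so $\beta'\ge\alpha\theta'$. By (9), $\theta/\beta'\le U/(\alpha\Gamma_\infty)$.

The function $U$ is increasing and convex, and $g$ is nonincreasing. Chebyshev's integral inequality gives $\int_0^\omega Ug\le(\Gamma/\omega)\int_0^\omega U\le U\Gamma/2$. Thus $0\le z_2'\le\Gamma/U$, and (10) yields

$$V(z_2)\le\frac1\alpha\int_0^\infty\frac{\Gamma^2}{\Gamma_\infty}e^{-\alpha\omega}d\omega .$$

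Let $\mu(d\lambda)=-g'(\lambda)d\lambda$. Since $g(\infty)=0$, we have $\Gamma(\omega)=\int(\omega\wedge\lambda)\,d\mu$ and $\Gamma_\infty=\int\lambda\,d\mu$. By Cauchy–Schwarz, $\Gamma^2/\Gamma_\infty\le\int(\omega\wedge\lambda)^2\lambda^{-1}d\mu$. Integrating Lemma 2 against $\mu$ now gives $\kappa^2V(z_2)\le\alpha I_2/(1+\alpha)$.

*Step 5.* Since $\sqrt V$ is a seminorm,

$$\sqrt{V(z)}\le\sqrt{\frac{I_1}{1+\alpha}}+\sqrt{\frac{\alpha I_2}{1+\alpha}}\le\sqrt{I_1+I_2}.\qquad∎$$

### 3.3. Introducing the fading one bit at a time

Let $s_i(t)>0$ be paths near $t=0$ along which each $T(s_i(t))$ is affine. Assume that each path is constant or has $s_i(0)\ne1/8$, so that it is smooth near 0. Given $0\le j\le n$, choose admissible $f_i$ and real $h_i$ for $i>j$. For $r=0,1,2$, define

$$\Pi_r=\int\Big[\Big(\partial_t+\sum_{i>j}h_iD_i\Big)^r\Big(F(x)\prod_{i\le j}f_{s_i(t)}(x_i)\Big)\Big]_{t=0}\ \prod_{i>j}f_i(x_i)\,dx. \tag{11}$$

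**Lemma 4.** *For every $j$ and all these choices, $\Pi_0\Pi_2\le\Pi_1^2$.*

*Proof.* The case $j=0$ is Lemma 1(a). Assume the claim for $j-1$ and fix the data for $j$.

Let $u_r(x_j)$ be the right side of (11) with the factor $f_{s_j(t)}$ and the integration over $x_j$ omitted. These functions are smooth and even. They and their derivatives are $O(e^{|x_j|})$, which justifies the integrations by parts below. Lemma 1(c) applies to $u=u_0$. Use the notation (8), and put $U_r=\int_0^\omega u_r$ and $\Gamma_1=U_1''-U_1$.

*The induction hypothesis.* Apply it with $f_j=\mathbf 1_{[-\omega,\omega]}$ and $h_j=h$. Since $\int_0^\omega(g''-g)=-B$, we obtain

$$U_2+2h\Gamma_1-h^2B\le\frac{(U_1+h\Gamma)^2}{U}\qquad\text{for all }\omega>0,\ h\in\mathbb R. \tag{12}$$

*Derivatives in the mean SNR.* Put $\bar u_r(s)=\int u_rf_s$ and $\langle\Phi\rangle=s^{-1}\int_0^\infty\Phi e^{-\alpha\omega}d\omega$. Integration by parts gives $\bar u_r=\langle U_r\rangle$, and then

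$$\bar u_1=u_1(0)+\int_0^\infty\Gamma_1e^{-\alpha\omega}d\omega,$$

$$\bar u_0=u(0)+\int_0^\infty\Gamma e^{-\alpha\omega}d\omega=u(0)+s\,g(0)-s\int_0^\infty Be^{-\alpha\omega}d\omega .$$

Since $d\alpha/ds=-1/(2\alpha s^2)$, it follows that

$$\bar u_0'=\frac{\langle\omega\Gamma\rangle}{2\alpha s},\qquad \bar u_1'=\frac{\langle\omega\Gamma_1\rangle}{2\alpha s},\qquad \bar u_0''=-\frac{\langle(\omega^2+\omega/\alpha)B\rangle}{4\alpha^2s^2}.$$

Take $s=s_j(0)$ and define $\kappa$ by $s_j'(0)=2\alpha s\kappa$. By (4) and $\alpha^2s=1+s$, we have $s_j''(0)=-2(\rho-1)s\kappa^2$. The chain rule gives

$$\Pi_0=\langle U\rangle,\qquad \Pi_1=\langle U_1+\kappa\omega\Gamma\rangle,\qquad \Pi_2=\langle U_2+2\kappa\omega\Gamma_1-\kappa^2\omega^2B\rangle-I_2/s, \tag{13}$$

with $I_2$ as in Lemma 3.

*Combining the two.* Define

$$N=U_1+\kappa\omega\Gamma,\qquad z=N/U,\qquad J=\Gamma_1-\kappa\omega B-z\Gamma .$$

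The function $z$ extends continuously to 0. It is bounded because $U\ge u(0)\sinh\omega$. Setting $h=\kappa\omega+\delta$ in (12) gives

$$U_2+2\kappa\omega\Gamma_1-\kappa^2\omega^2B\le Uz^2-2\delta J+\delta^2(B+\Gamma^2/U).$$

For each $\omega$, the minimum of the right side over $\delta$ is $Uz^2-UJ^2/(UB+\Gamma^2)$. Substituting in (13),

$$s\big(\Pi_2-\Pi_1^2/\Pi_0\big)\le V(z)-I_1-I_2. \tag{14}$$

Finally, $U^2z'=N'U-NU'$ vanishes at 0, and

$$(U^2z')'=U(N''-N-z\Gamma)=U(J+2\kappa g).$$

By Lemma 3, the right side of (14) is nonpositive. ∎

### 3.4. Log-concavity and the solution of Problem 1

**Theorem 1.** *Let $P(s)$ be the ML success probability of any binary linear code with BPSK over independent Rayleigh fades known to the receiver.*

*(a) On $[0,\infty)^n$, $\log P$ is a concave function of $(T(s_1),\dots,T(s_n))$, where $s\le T(s)\le1.017s$.*

*(b) On $[1/24,\infty)^n$, $\log P$ is a concave function of $s$.*

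*(c) For every $s\in[1/10,\infty)^n$ and every $\tilde s\in[0,\infty)^n$,*

$$\log P(\tilde s)\le\log P(s)+\langle\nabla\log P(s),\tilde s-s\rangle .$$

*Proof.* (a) Along a segment in the variables $T(s_i)>0$, the function $\log\int F\prod_if_{s_i}$ is $C^1$. By Lemma 4 with $j=n$, its second derivative is nonpositive except possibly at the finitely many points where some $s_i$ crosses $1/8$. So it is concave. Let $\sigma\to0$ and use (3), then extend to the boundary by continuity.

(b) The concave function in (a) is nondecreasing in each variable, and $T$ is concave on $[1/24,\infty)$.

(c) By (a) and monotonicity, it suffices to prove the scalar inequality

$$T(\tilde s)\le T(s)+T'(s)(\tilde s-s)\qquad(s\ge1/10,\ \tilde s\ge0).$$

Concavity gives it for $\tilde s\ge1/24$. Since $T$ is convex on $[0,1/24]$, only $\tilde s=0$ remains, that is, $T(s)-sT'(s)\ge0$. This difference is nondecreasing for $s\ge1/24$, so we may take $s=1/10$. Using $x-1\ge\log x$, integration by parts and (4),

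$$\frac{T(s)}{T'(s)}-s\ge\int_0^s\log\frac{T'(r)}{T'(s)}\,dr=\frac1{12}\int_0^s\Big(\frac{5r}{1+r}-\sqrt{\frac r{1+r}}\Big)dr\ge\frac1{12}\Big(\frac1{44}-\frac23\,10^{-3/2}\Big)>0.\qquad∎$$

The gradient has an operational meaning. Let $P^{+i}$ be the success probability when bit $i$ is sent once more, at the same mean SNR, over an independent fade. Applying $s\,\partial_s$ to the exponential density of mean $s$ gives its self-convolution minus itself. Hence

$$s_i\,\partial_iP=P^{+i}-P. \tag{15}$$

We set $P_l^{+i}=P_l$ if bit $i$ is sent after round $l$.

**Corollary 1.** *Assume that Problem 1 is feasible.*

*(a) Its feasible set is convex in the variables $t_i=T(G_iE_i)$. Minimizing $\sum_iw_it_i/G_i$ over this set gives an allocation that meets all constraints and costs at most $1.017$ times the optimum.*

*(b) With the added constraints $G_iE_i\ge1/24$, Problem 1 is convex in the energies.*

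*(c) Let $E$ be feasible with all $G_iE_i\ge1/10$. Suppose there are $\nu_l\ge0$, with $\nu_l=0$ whenever $\pi_l<\varepsilon_l$, such that*

$$w_iE_i\le\sum_l\nu_l\big(P_l^{+i}-P_l\big)\quad\text{for all }i,$$

*with equality unless $E_i=E_i^{\max}$. Then $E$ is globally optimal for Problem 1, with no floor on the competing allocations.*

*Proof.* Write the constraints as $\log P_l\ge\log(1-\varepsilon_l)$. Parts (a) and (b) follow from Theorem 1 and (5). For (c), let $\tilde s$ be feasible. Theorem 1(c) gives $\langle\nabla P_l(s),\tilde s-s\rangle\ge0$ for each active constraint. By (15) and the hypothesis,

$$\sum_i\frac{w_i}{G_i}(\tilde s_i-s_i)\ge\sum_l\nu_l\langle\nabla P_l(s),\tilde s-s\rangle\ge0.\qquad∎$$

With one target and no active peak constraint, the rule in (c) gives each bit a weighted energy proportional to the gain in success probability from repeating it once.

## 4. OPTIMALITY OF EQUAL POWER

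A code is *transitive* if its permutation automorphisms act transitively on the coordinates. Cyclic codes, Reed–Muller codes and their Chase repetitions are examples.

**Corollary 2.** *For a transitive binary linear code in the setting of Theorem 1, let $s\in[0,\infty)^n$ have mean $\bar s$. If $\bar s\ge1/10$, then $P(s)\le P(\bar s\mathbf 1)$. In all cases, $P(s)\le P(1.017\,\bar s\mathbf 1)$.*

*Proof.* By symmetry, the gradient at $\bar s\mathbf 1$ is a multiple of $\mathbf 1$, so Theorem 1(c) gives the first claim. For the second, average $(T(s_i))_i$ over the automorphism group and use Theorem 1(a) and (5). ∎

With a random interleaver, neither transitivity nor Rayleigh statistics are needed.

**Theorem 2.** *Consider any binary linear code with BPSK and ML decoding. Let transmission slot $i$ have SNR $s_iX_i$, where $s_i\ge0$ and the random gains $X_i\ge0$ are known to the receiver.*

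*(a) Assign the bits to the slots by a uniformly random permutation, independent of $X$ and known to the receiver. Suppose that the law of $X$ is invariant under permutations of a set $S$ of slots. Then replacing the $s_i$, $i\in S$, by their mean does not decrease the average success probability.*

*(b) If the $X_i$ are independent with mean one, then $\mathbb E\,P^{\rm G}(s_1X_1,\dots,s_nX_n)\le P^{\rm G}(s)$.*

*Proof.* Apply Lemma 1(b) with $f_i=f^{\rm G}_{y_i}$ and let $\sigma\to0$. This shows that $P^{\rm G}$ is concave along every direction $h$ with $h_ih_j\le0$ for $i\ne j$. In particular it is concave in each variable, and Jensen's inequality, applied to one coordinate at a time, gives (b).

For (a), condition on the gains and the permutation. Moving $s$ along $e_i-e_j$ changes two instantaneous SNRs at rates $X_i$ and $-X_j$, which is a direction of the above kind. The average success probability is therefore concave along $e_i-e_j$. It is also symmetric in $s_i,s_j$ for $i,j\in S$. So moving these two values toward each other, with their sum fixed, cannot decrease it. Finitely many such transfers equalize the values on $S$. ∎

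Part (a) covers the correlated multipath channel of [1] with one coded bit per subcarrier. Take $S$ to be the subcarriers of a link in one OFDM symbol, drawn in uniformly random order independently of the power profile. The equal-power rule assumed in [1] is then optimal within each OFDM symbol for the ML error probability. Part (b) is a counterpart, for linear codes of any length and independent fades, of the result of [7, 8] that flat fading never helps in dimension at most two.

## 5. SCOPE OF THE RESULTS

Linearity cannot be dropped from Theorem 1. Consider the transitive nonlinear code formed by the $n$ words of weight one, with common SNR $s=(\ln n)/16$. Decoding succeeds when $x_1>\max_{i>1}(-x_i)$, where the $x_i$ are independent with density $e^xf_s(x)$. As $n\to\infty$, the maximum is $(\frac12+o(1))\ln n$ in probability, while $x_1/(2s)$ tends in law to a unit exponential variable. The success probability thus tends to $e^{-4}$. Spending the same energy on a quarter of the positions gives a limit of $e^{-1}/4$, about five times larger.

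Theorem 1 does not cover higher-order QAM, several bits sharing one fade, or suboptimal decoders. As in [1], the HARQ guarantee uses $\pi_l$ to bound the probability of $l$ consecutive failures. We make no convexity claim for that joint probability, or for the joint choice of targets and bandwidth shares. We do not know whether the floor $1/24$ in Theorem 1(b) can be removed.

## 6. CONCLUSION

For binary linear codes with BPSK and ML decoding on independent Rayleigh fades, convexity of the error constraints is a property of the decoder itself. It holds in the energies above −13.8 dB, and everywhere after a change of variable smaller than 0.08 dB. With fixed per-round targets, power can therefore be allocated across all bits and HARQ rounds by convex programming, without a fitted error model.
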